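# Sharp iteration bounds for a family of conjugate gradient methods using Householder transformation

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Chang, Ge and Sheng compute Z-eigenpairs by a Householder update, seven modified conjugate gradient directions, and an angle test whose threshold is tied to the stopping tolerance $\epsilon$. We determine the worst-case number of iterations for all seven directions. It is $\Theta(\epsilon^{-4})$ for MFR, MCD and MDY, and $\Theta(\epsilon^{-3})$ for MPRP, MLS, HZ and MDYHS. The worst case is over all Wolfe steps and all symmetric tensors, of any even order and dimension, whose objective has an $L$-Lipschitz gradient, with $L$ fixed and sufficiently large. In the same sense, the unmodified Dai–Yuan direction takes $\Theta(\epsilon^{-2})$ iterations with no restart or vector transport, whereas adding the angle test raises its worst case to $\Omega(\epsilon^{-4}/\log(1/\epsilon))$. Finally, for an Armijo parameter below one, there are Wolfe steps with which MFR and MDY take $\Omega(\epsilon^{-2})$ iterations on a hypergraph with one edge, and Wolfe steps with which they miss every eigenvector if the test is removed.

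**Keywords** Householder transform · Tensor eigenvalue · Conjugate gradient · Iteration complexity · Lower bound

## 1 Introduction

Chen et al. [7] partition an even-uniform hypergraph by its Fiedler vector, which is obtained by minimizing a homogeneous polynomial on a unit sphere. For this problem, Zhang et al. [20] combined a Householder update with conjugate gradient (CG) directions modified in the manner of Hager and Zhang [12]; see also [19]. They proved that the gradients tend to zero, but gave no rate. Their proof uses an angle test, which restarts the method when the search direction is too long.

Steepest descent reaches a gradient of norm below $\epsilon$ in $O(\epsilon^{-2})$ iterations on a compact manifold [3], and this order is optimal in Euclidean space [4]. For the Fletcher–Reeves (FR) and Dai–Yuan (DY) methods, the classical theorems [1, 9] give convergence along a subsequence. The Riemannian versions [16, 17] do the same after moving the old direction to the new tangent space. Chan-Renous-Legoubin and Royer [6] obtained polynomial bounds for nonconvex problems by imposing restart conditions. Das Gupta et al. [10] studied worst-case rates for strongly convex problems with exact line search.

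In this paper, we find how far the convergence theorem of [20] can be strengthened. Table 1 lists the results.

**Table 1** Worst-case number of iterations

| Direction | With the angle test of [20] | Without the test |
|---|---|---|
| MFR, MCD, MDY | $\Theta(\epsilon^{-4})$ | May be infinite (if $\rho<1$, and $b\ne1$ for MCD) |
| MPRP, MLS, HZ, MDYHS | $\Theta(\epsilon^{-3})$ | Not studied |
| DY; FR with strong Wolfe steps and $\sigma<1/2$ | $\Omega(\epsilon^{-4}/\log(1/\epsilon))$ | $\Theta(\epsilon^{-2})$ |

Thus none of the seven modified directions attains the order of steepest descent, and that order is recovered by removing both the modification and the test. The reason is that the scheme of [20] never moves the old direction to the new tangent space. Each Householder step increases the radial component of the direction, and adding a gradient cannot decrease it. This rules out long sequences of tiny steps of the kind observed by Powell [14].

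The lower bounds in Table 1 use symmetric tensors whose order and dimension depend on $\epsilon$, and we do not claim that they are Laplacian tensors. We also select the Wolfe steps, so the bounds do not concern a particular rule for trial steps. The nontermination example uses a fixed hypergraph.

Section 2 recalls the method. We prove the upper bounds in Sect. 3 and the lower bounds in Sect. 4. Section 5 gives the hypergraph example, and Sect. 6 concludes.

## 2 Some preliminaries

Let $\mathcal F_L$ be the set of functions $f(y)=\mathcal Ty^k/\|y\|^k$ whose gradient $g$ is $L$-Lipschitz on the unit sphere, where $\mathcal T$ is a symmetric tensor of any even order $k$ and any dimension. For such a function,
$$y^Tg(y)=0. \tag{1}$$
Integration along a great circle from a minimizer gives $\Delta:=\max f-\min f\le\pi^2L/2$.

For a unit iterate $y_c$ and a direction $p_c$, write
$$f_c=f(y_c),\quad g_c=g(y_c),\quad \gamma_c=\|g_c\|,\quad \delta_c=-g_c^Tp_c,\quad s_c=-g_{c+1}^Tp_c/\delta_c .$$
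With $v_c=y_c+\alpha_cp_c$, the update in [20] is
$$y_{c+1}=\Big(\frac{2v_cv_c^T}{\|v_c\|^2}-I\Big)y_c=a_cy_c+h_cp_c, \tag{2}$$
where
$$a_c=\frac{1-\alpha_c^2\|p_c\|^2}{\|v_c\|^2},\qquad h_c=\frac{2\alpha_c(1+\alpha_cy_c^Tp_c)}{\|v_c\|^2}.$$
For fixed $\rho\in(0,2)$ and $\sigma\in(\rho/2,1)$, the step $\alpha_c>0$ satisfies the Wolfe conditions
$$f_c-f_{c+1}\ge\rho\alpha_c\delta_c,\qquad s_c\le\sigma. \tag{3}$$
In [20] it is sought by backtracking from a trial step whose update is left open. We admit every step satisfying (3). Such a step is a *strong Wolfe* step if $|s_c|\le\sigma$, and is *stationary* if $s_c=0$.

The directions are $p_1=-g_1$ and $p_{c+1}=-g_{c+1}+\beta_cp_c$, where $b>1/4$ is fixed and
$$\beta_c=\max\Big\{0,\ \frac{g_{c+1}^Tw}{Z}-b\,\frac{\|w\|^2g_{c+1}^Tp_c}{Z^2}\Big\}. \tag{4}$$
The denominator $Z$ is $\gamma_c^2$, $\delta_c$ or $p_c^T(g_{c+1}-g_c)$. With $w=g_{c+1}$, these choices give MFR, MCD and MDY. With $w=g_{c+1}-g_c$, they give MPRP, MLS and HZ. MDYHS takes the smaller of the MDY and HZ values. All seven satisfy
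$$\delta_c\ge\eta\gamma_c^2,\qquad \eta=1-\frac1{4b}; \tag{5}$$
see [20, Proposition 1] and [12]. The classical FR and DY parameters are those of MFR and MDY with $b=0$. When we apply the angle test to them, $\eta\in(0,1)$ remains a fixed constant.

The *angle test*, Step 3 of [20, Algorithm 1], replaces $p_c$ by $-g_c$ unless
$$\|p_c\|\le U\gamma_c,\qquad U=\eta/\sin\epsilon. \tag{6}$$
The same $\epsilon$ is the stopping tolerance. A run has at least $N$ iterations if $\gamma_1,\dots,\gamma_N\ge\epsilon$. Throughout, $\epsilon$ is sufficiently small, and $X\asymp Y$ means that $X=O(Y)$ and $Y=O(X)$.

Squaring $\beta_cp_c=p_{c+1}+g_{c+1}$ gives
$$\|p_{c+1}\|^2=\beta_c^2\|p_c\|^2+2\delta_{c+1}-\gamma_{c+1}^2. \tag{7}$$

**Lemma 1** *Let $\ell_c=\|y_{c+1}-y_c\|$ and $R_c=\|p_c\|/\delta_c$. Then*
$$\ell_c\le2\alpha_c\|p_c\|,\qquad (y_{c+1}-y_c)^Tp_c=\frac{\ell_c^2}{2\alpha_c}. \tag{8}$$
*If $f\in\mathcal F_L$, $\delta_c>0$ and (3) holds, then*
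$$f_c-f_{c+1}\ge\frac{\rho(1-\sigma)}{2LR_c^2}. \tag{9}$$

*Proof* The point $y_{c+1}$ is the mirror image of $y_c$ in the line spanned by $v_c$. Hence $\ell_c\le2\|y_c-v_c\|$ and $(y_{c+1}-y_c)^Tv_c=0$. Since $(y_{c+1}-y_c)^Ty_c=-\ell_c^2/2$, we obtain (8). Moreover,
$$(1-\sigma)\delta_c\le(g_{c+1}-g_c)^Tp_c\le2L\alpha_c\|p_c\|^2,$$
which gives the usual Zoutendijk estimate (9). □

We also need the geometry of one step. Let $P_c$ be the component of $p_c$ orthogonal to $y_c$, and let $d_c=P_c/\|P_c\|$. Denote the angle between $y_c$ and $p_c$ by $\psi_c$, and the downward slope along $d_c$ by $\varsigma_c=\delta_c/\|P_c\|$.

**Lemma 2** *Suppose that $\delta_c>0$, $\psi_c\le\pi/2$ and $0<\varphi_c<\min\{\psi_c,1\}$. There is a unique $\alpha_c\in(0,1/\|p_c\|)$ for which $y_{c+1}=\cos\varphi_c\,y_c+\sin\varphi_c\,d_c$. It satisfies*
$$a_c=\frac{\sin(\psi_c-\varphi_c)}{\sin\psi_c},\qquad \alpha_c\delta_c=\varsigma_c(1+\alpha_cy_c^Tp_c)\tan\frac{\varphi_c}2\le2\varphi_c\varsigma_c. \tag{10}$$
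*The component of $p_c$ orthogonal to $y_{c+1}$ is $a_c\|P_c\|u_{c+1}$, where $u_{c+1}=-\sin\varphi_c\,y_c+\cos\varphi_c\,d_c$. If $\beta_c>0$ and $2\delta_{c+1}\ge\gamma_{c+1}^2$, then $\psi_c-\varphi_c\le\psi_{c+1}\le\pi/2$.*

*Proof* The angle between $y_c$ and $v_c$ is $\varphi_c/2$. Its tangent is $\alpha_c\|P_c\|/(1+\alpha_cy_c^Tp_c)$, and it increases from $0$ to $\psi_c/2$ on the stated interval. The formulas follow by plane trigonometry. For the last assertion, (1) gives $y_{c+1}^Tp_{c+1}=\beta_cy_{c+1}^Tp_c\ge0$, and (7) gives $\|p_{c+1}\|\ge\beta_c\|p_c\|$. □

We call $\varphi_c$ the *length* of the step.

Finally, for MFR, MCD and MDY put $\mu_c=\beta_c\gamma_c^2/\gamma_{c+1}^2$. Suppose that $\delta_c=\gamma_c^2$. An *$s$-pair* consists of two steps with $s_c=s$ and $s_{c+1}=0$, where $|s|$ is small. By (4), $\mu_c=1+bs$ for MFR and MCD, and $\mu_c=(1-s+bs)/(1-s)^2$ for MDY. Then $\delta_{c+1}=(1+s\mu_c)\gamma_{c+1}^2$. Hence $\mu_{c+1}=1$ for MFR, and $\mu_{c+1}=1/(1+s\mu_c)$ for the other two. After the pair, $\delta_{c+2}=\gamma_{c+2}^2$ again. The product $\chi(s)=\mu_c\mu_{c+1}$ is
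$$\chi^{MFR}=1+bs,\qquad \chi^{MCD}=\frac{1+bs}{1+s+bs^2},\qquad \chi^{MDY}=\frac{1-s+bs}{1-s+bs^2}. \tag{11}$$
We have $\chi(0)=1$ and $\chi'(0)\neq0$, except for MCD with $b=1$, where $\chi(s)=1-s^2+O(s^3)$. If all steps are stationary, these three methods coincide with FR and DY.

## 3 Upper bounds on the number of iterations

The proofs in this section use only (1) and the Lipschitz continuity of $g$. The second part of the first theorem is a quantitative use of the idea behind Property (∗) of Gilbert and Nocedal [11].

**Theorem 1** *Let $f\in\mathcal F_L$. With Wolfe steps and the angle test (6), the number of iterations is $O(\epsilon^{-4})$ for MFR, MCD and MDY, and $O(\epsilon^{-3})$ for MPRP, MLS, HZ and MDYHS. The constants depend only on $L,b,\rho,\sigma$.*

*Proof* Suppose that $\gamma_1,\dots,\gamma_N\ge\epsilon$. By (5) and (6), $R_c\le U/(\eta\epsilon)$. Summing (9) gives $N=O(U^2\epsilon^{-2})=O(\epsilon^{-4})$.

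For the other four directions, let $Z$ be the denominator in (4), using that of HZ for MDYHS. By (3) and (5), $Z\ge(1-\sigma)\eta\gamma_c^2$. For $c<N$, use (6) and (8) to obtain
$$\xi_c:=\frac{\delta_c\|g_{c+1}-g_c\|}{Z\gamma_{c+1}}\le\frac{2LU\alpha_c\delta_c}{(1-\sigma)\eta\epsilon^2}.$$
Since $\sum\alpha_c\delta_c\le\Delta/\rho$, we have $\sum_{c<N}\xi_c=O(\epsilon^{-3})$.

From $-g_{c+1}^Tp_c\le\delta_c$ and (4), we get $\beta_c\delta_c\le\gamma_{c+1}^2(\xi_c+b\xi_c^2)$. This also holds at a restart, where $\beta_c=0$. Therefore
$$R_{c+1}\le\frac1{\eta\epsilon}+\frac{\xi_c+b\xi_c^2}{\eta}R_c .$$
Let $E_c=\max\{0,\log(\eta\epsilon R_c/2)\}$, so that $E_1=0$. Choose $C$ such that $2(\xi+b\xi^2)/\eta\le e^{C\xi-1}$ for all $\xi\ge0$. If $E_{c+1}>0$, then $1/(\eta\epsilon)<R_{c+1}/2$, and hence
$$E_{c+1}\le E_c+C\xi_c-1.$$
Otherwise $E_{c+1}\le E_c$. Summation shows that at most $C\sum\xi_c$ indices have $E_c>0$. By (9), only $O(\epsilon^{-2})$ indices have $E_c=0$. □

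We next remove the test. The bounds on descent and on $\|q_c\|$ in the following proof are classical [1, 9]. The additional ingredient is (13). Identity (1) has been used in a different way to analyze gradient descent on scale-invariant functions [2].

**Theorem 2** *Let $f\in\mathcal F_L$, and run (2) without the angle test. Use either DY with Wolfe steps, or FR with strong Wolfe steps and $\sigma<1/2$. Then the number of iterations is at most*
$$B^2\Big(\frac{2L}{1-\sqrt\sigma}+\frac{\Delta}{\rho t_0}\Big)^2\epsilon^{-2},\qquad t_0=\frac{1-\sqrt\sigma}{1+\sqrt\sigma},$$
*where $B=1$ for DY and $B=1/(1-2\sigma)$ for FR.*

*Proof* For DY, we have $\delta_{c+1}=\gamma_{c+1}^2/(1-s_c)>0$ and $\beta_c=\delta_{c+1}/\delta_c$. Put $\omega_c=\delta_c$ and $\lambda_-=\lambda_+=1$.

For FR, put $\omega_c=\gamma_c^2$, $\lambda_-=(1-2\sigma)/(1-\sigma)$ and $\lambda_+=1/(1-\sigma)$. Here $\delta_{c+1}/\omega_{c+1}=1+s_c\delta_c/\omega_c$.

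In both cases, induction gives $\lambda_-\le\delta_c/\omega_c\le\lambda_+$, and $q_c=p_c/\omega_c$ satisfies $q_{c+1}=q_c-g_{c+1}/\omega_{c+1}$. By (7),
$$\|q_{c+1}\|^2-\|q_c\|^2\le\frac{2\lambda_+}{\omega_{c+1}}-\frac{\gamma_{c+1}^2}{\omega_{c+1}^2}\le\frac{\lambda_+^2}{\gamma_{c+1}^2}.$$
If $\gamma_1,\dots,\gamma_N\ge\epsilon$, it follows that
$$\|q_c\|\le\lambda_+\sqrt N/\epsilon\qquad(c\le N). \tag{12}$$

By (1), $y_{c+1}^Tq_{c+1}=y_{c+1}^Tq_c$ and $y_1^Tq_1=0$. Thus (8) telescopes. It yields $y_c^Tp_c\ge0$ for all $c\le N$, and
$$\sum_{c=1}^N\frac{\ell_c^2}{2\alpha_c\omega_c}=y_{N+1}^Tq_N\le\frac{\lambda_+\sqrt N}{\epsilon}. \tag{13}$$

Consider a step with $t=\alpha_c\|p_c\|\le t_0$. Then $a_c\ge(1-t)/(1+t)\ge\sqrt\sigma$. Also $h_c\ge\alpha_c$, since $\|v_c\|^2\le2(1+\alpha_cy_c^Tp_c)$. From (1)–(3),
$$g_c^T(y_{c+1}-y_c)=-h_c\delta_c,\qquad g_{c+1}^T(y_{c+1}-y_c)=\frac{h_c}{a_c}g_{c+1}^Tp_c\ge-\sqrt\sigma\,h_c\delta_c .$$
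Subtracting gives $L\ell_c^2\ge(1-\sqrt\sigma)\alpha_c\delta_c$. Such a step therefore contributes at least $(1-\sqrt\sigma)\lambda_-/(2L)$ to the sum in (13).

For every other step, (3) and (12) give
$$f_c-f_{c+1}\ge\frac{\rho t_0\delta_c}{\|p_c\|}\ge\frac{\rho t_0\lambda_-\epsilon}{\lambda_+\sqrt N}.$$
Counting the two kinds of steps, we obtain
$$N\le\frac{\lambda_+\sqrt N}{\lambda_-\epsilon}\Big(\frac{2L}{1-\sqrt\sigma}+\frac{\Delta}{\rho t_0}\Big).$$
Since $B=\lambda_+/\lambda_-$, the result follows. □

## 4 Lower bounds on the number of iterations

Following Powell [15] and Cartis et al. [5], we prescribe the iterates and gradients first, and construct the objective afterwards.

A *formal run* is a finite sequence generated by (2) and a given direction rule, with freely chosen vectors $g_c\perp y_c$ such that $|s_c|\le\sigma$. Its values start at $0$ and are defined by $f_{c+1}=f_c-2\alpha_c\delta_c$, so (3) holds for every $\rho<2$. We choose all steps by Lemma 2, which gives
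$$0<f_c-f_{c+1}\le4\varphi_c\varsigma_c,\qquad |g_c^T(y_{c+1}-y_c)|\le\varphi_c\varsigma_c. \tag{14}$$
A formal run is *$A$-regular* if its points are distinct and, for all $i,j$, we have $y_i^Ty_j\ge-1/2$, $|f_i|\le A$, $\gamma_i\le A$ and
$$\|g_i-g_j\|\le A\|y_i-y_j\|,\qquad |f_j-f_i-g_i^T(y_j-y_i)|\le A\|y_i-y_j\|^2. \tag{15}$$

**Lemma 3** *Every $A$-regular formal run is a run on some $f\in\mathcal F_{48A}$.*

*Proof* Add the data $(-y_c,f_c,-g_c)$. Since $\|y_i+y_j\|\ge1$, the enlarged data satisfy (15) with constant $3A$.

The extension theorem of Wells [18] and Le Gruyer [13] states that such data are interpolated by a function on the whole space with $M$-Lipschitz gradient if, for all $i,j$,
$$f_j-f_i-\tfrac12(g_i+g_j)^T(y_j-y_i)\le\frac M4\|y_i-y_j\|^2-\frac{\|g_i-g_j\|^2}{4M}.$$
This holds with $M=15A$.

Mollify the interpolant, and approximate the result by a polynomial in the $C^2$ norm on the unit ball. The errors in the finitely many prescribed values and gradients can be made arbitrarily small, so an arbitrarily small Hermite interpolation polynomial corrects them. Taking the even part gives an even polynomial $F$ that matches the data and satisfies $\|\nabla^2F\|\le16A$ on the ball.

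Multiply the homogeneous components of $F$ by powers of $\|y\|^2$ to obtain a form $\mathcal Ty^k$ of even degree. On the sphere, $g(y)=(I-yy^T)\nabla F(y)$. Since $\nabla F(0)=0$, we have $\|\nabla F\|\le16A$ there. Thus $g$ is $48A$-Lipschitz. □

A vector is called *fresh* if it is orthogonal to all vectors used so far. We enlarge the dimension whenever one is needed. Our first construction follows a thin helix.

**Lemma 4** *Fix MFR, MCD or MDY. There are integers $m_0=O(1)$, $m_1\asymp\epsilon^{-2}$ and $M=\lceil\epsilon^{-4}\rceil$ with the following property. Suppose that a point, gradient and direction, numbered $m_0$, satisfy*
$$\gamma_{m_0}=\epsilon,\quad \delta_{m_0}=\epsilon^2,\quad \epsilon\le\|P_{m_0}\|\le2\epsilon,\quad \pi/4\le\psi_{m_0}\le\pi/2.$$
*They begin an $O(1)$-regular formal run with indices $m_0,\dots,M$, whose points lie in the span of $y_{m_0}$, $d_{m_0}$ and fresh vectors, such that:*

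1. *$\epsilon\le\gamma_m=O(\epsilon)$, and (6) always holds.*
2. *$s_m=0$ for $m<m_1$, and $s_m=O(\epsilon)$ for all $m$.*
3. *$\sum_{m<m_1}\varphi_m\le1/10$ and $\|P_{m_1}\|/\gamma_{m_1}^2\asymp\epsilon^{-2}$.*
4. *For $m\le m_1$, $f_{m_0}-f_m$ is both $O(\|y_m-y_{m_0}\|^2)$ and $O(\epsilon^2\log(1/\epsilon))$.*

*The constants depend only on $b$.*

*Proof* Let $K$ be a large integer and $\kappa\in(0,1)$ a small constant. Put
$$r=K\epsilon,\quad m_0=K^2,\quad m_1=\lfloor\kappa/r^2\rfloor,\quad x_m=\min\{m,m_1\}^{-1/2}.$$
The constants in (16)–(20) are absolute, provided that $K$ is large and then $\epsilon$ is small.

*The points.* Identify $\mathbb C$ with $\mathbb R^2$, and define a curve on the unit sphere by
$$\Gamma(t)=\Big(\sqrt{\tfrac{1-r^2}2},\ \ \sqrt{\tfrac{1-r^2}{2M}}\,\big(e^{\mathrm ijt/M}\big)_{j=1}^M,\ \ re^{\mathrm it/r}\Big).$$
The mean of $1-\cos(jt/M)$ over $j$ is at least $2t^2/(3\pi^2)$ for $0\le t\le\pi$. For $\pi\le t\le M$, it is at least $1-1/(M\sin(t/2M))\ge1/3$. Hence, for some $c_0>0$,
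$$\|\Gamma(t)-\Gamma(t')\|\ge c_0\min\{|t-t'|,1\}\qquad(|t-t'|\le M). \tag{16}$$
Also $\Gamma(t)^T\Gamma(t')\ge-r^2$.

The speed $V=\|\Gamma'\|$ is a constant in $[1,2]$. The part of $\Gamma''$ tangent to the sphere is $\Lambda n(t)$, where $\Lambda\asymp1/r$ is constant and $n(t)$ is a unit vector orthogonal to $\Gamma'$. Furthermore, $\Gamma'''=O(r^{-2})$ and $n'=O(1/r)$.

Set $y_m=\Gamma(t_m)$ for $m_0\le m\le M+1$, where $t_{m_0}=0$ and $t_{m+1}-t_m=Vx_m/\Lambda$. Then $t_{M+1}\le M$. Join consecutive points by great circle arcs, and place the polygon so that it starts at the given point in the given direction, with all other coordinates fresh. By Taylor's formula, its outgoing and incoming unit tangents are
$$d_m=\frac{\Gamma'(t_m)}V+\frac{x_m}2n(t_m)+O(x_m^2),\qquad u_m=\frac{\Gamma'(t_m)}V-\frac{x_m}2n(t_m)+O(x_m^2).$$
Write $d_m=\cos\theta_m\,u_m+\sin\theta_m\,n_m$ with a unit vector $n_m\perp y_m,u_m$. Then $n_m=n(t_m)+O(x_m)$, and
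$$\varphi_m\asymp rx_m,\qquad \theta_m=x_m+O(x_m^2),\qquad \|n_{m+1}-n_m\|=O(x_m). \tag{17}$$
Fix $\kappa$ so small that $\varphi_m\le x_m^2/20$ and $\sum_{m<m_1}\varphi_m\le1/10$.

*The gradients.* Let $D_m=\|P_m\|/\gamma_m^2$. Suppose that $P_m$ points along the polygon and that $\psi_m\in[\pi/4,\pi/2]$. Then $1-2\varphi_m\le a_m\le1$. We prescribe a small value $s=s_m$, with $s\ne0$ only when $\delta_m=\gamma_m^2$, by setting
$$g_{m+1}=-\frac{s}{a_mD_m}\,u_{m+1}-\frac{W}{\mu_ma_mD_m}\,n_{m+1}.$$
The multiplier $\mu_m$ does not depend on $W$. Since
$$\frac{p_{m+1}}{\gamma_{m+1}^2}=\mu_m\frac{p_m}{\gamma_m^2}-\frac{g_{m+1}}{\gamma_{m+1}^2},$$
the vector $P_{m+1}$ points along the next arc if $W>0$ and
$$W=\tan\theta_{m+1}\,(W^2+\mu_m^2s^2+\mu_ms).$$
Take the larger root, $W=\cot\theta_{m+1}\,(1+O(|s|x_m^2))$. Substitution gives
$$D_{m+1}=\mu_ma_mH_mD_m,\qquad \cot\psi_{m+1}=\frac{\cot(\psi_m-\varphi_m)}{H_m}, \tag{18}$$
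$$\gamma_{m+1}D_{m+1}\sin\theta_{m+1}=1+O(s^2x_m^2), \tag{19}$$
where
$$H_m=\sec\theta_{m+1}\,(1+O(|s|x_m^2))\in[1+x_m^2/3,\ 1+x_m^2].$$
Since $\cot(\psi_m-\varphi_m)\le1+3\varphi_m\le H_m$, the condition on $\psi_m$ persists. We also have $1\le a_mH_m\le1+x_m^2$.

For $m<m_1$, take $s_m=0$, so that $\mu_m=1$. The product of these $a_m$ is at least $4/5$, and $\log H_m=1/(2m)+O(m^{-3/2})$. As $D_{m_0}\asymp\sqrt{m_0}/r$, we obtain $D_m\asymp\sqrt m/r$ up to $m_1$.

From then on, $x_m=x:=m_1^{-1/2}$ is constant and we proceed in pairs. By (11), there is a number $s=O(x)$, with constant depending on $b$, such that $\chi(s)=1-4x^2$. Use this $s$-pair if $D_m>D_{m_1}$, and two stationary steps otherwise. By (18), the first choice multiplies $D_m$ by a factor in $[1-4x^2,1]$, and the second by a factor in $[1,1+3x^2]$. Thus $D_m/D_{m_1}=1+O(x)$ for all $m\ge m_1$. Together with (19), this gives
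$$D_m\asymp\frac1{rx_m},\qquad \gamma_m\asymp r,\qquad \varsigma_m\asymp\varphi_m,\qquad \frac{\|p_m\|}{\gamma_m}\le\frac2{x_m}\le\frac2{K\epsilon} \tag{20}$$
for $m>m_0$. Fix $K$ so large that $\gamma_m\ge\epsilon$ and $2/K\le\eta$. Assertions 1–3 follow.

*Regularity.* By (17)–(19), $\gamma_{m+1}/\gamma_m=1+O(x_m)$ and $g_m=-\gamma_m(n_m+O(x_m))$ for $m>m_0$. Therefore
$$\|g_{m+1}-g_m\|=O(\varphi_m),\qquad \varsigma_m=O(\varphi_m).$$
Both estimates hold at $m_0$ too, since $\varphi_{m_0}\asymp\epsilon$. By (14), $f_{m+1}-f_m$ and $g_m^T(y_{m+1}-y_m)$ are $O(\varphi_m^2)$. The total decrease is $O(r^2\log m_1+Mr^2/m_1)=O(1)$, and assertion 4 follows using (16).

For $i<j$, put $S=\sum_{i\le m<j}\varphi_m\asymp t_j-t_i$. Summing the preceding estimates gives $\|g_i-g_j\|=O(S)$ and
$$f_j-f_i-g_l^T(y_j-y_i)=O(S^2)\qquad(l=i,j).$$
If $S\le1$, then (16) yields (15). If $S>1$, the distance is bounded below and all the data are bounded, so (15) holds again. □

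The other constructions repeat a piece of a run that ends in a restart.

**Lemma 5** *Fix one of the directions of Sect. 2, with the angle test. Let an $A$-regular formal run with indices $1,\dots,m$ start with $p_1=-g_1$ and satisfy $\epsilon\le\gamma_c\le1$. Suppose that*
$$\sum_{c<m}\varphi_c\le\frac15,\qquad \frac\pi2-\frac15\le\psi_m\le\frac\pi2,\qquad \delta_m=\gamma_m^2,\qquad \gamma_1\|p_m\|>U\gamma_m^2 .$$
*Add a step of length $1/2$, and assume that $E=f_1-f_{m+1}\le1$. Then some $f\in\mathcal F_{O(A+1)}$ admits a run with at least $m\lfloor1/E\rfloor$ iterations, consisting of copies of the given steps and of the added step, which is stationary.*

*Proof* Choose $g_{m+1}$ fresh and of norm $\gamma_1$. Every formula then gives $\beta_m=\gamma_1^2/\gamma_m^2$. The proposed direction has norm at least $\beta_m\|p_m\|>U\gamma_1$, so the method restarts. Continue with an isometric copy of the run that starts at $y_{m+1}$ with gradient $g_{m+1}$ and otherwise uses fresh vectors. Repeat until there are $\lfloor1/E\rfloor$ copies. All values lie in $[-1,0]$.

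Let $y$ be one of the $m$ points of a copy, and let $z$ be the first point of the next copy. Their angle lies in $[0.3,0.7]$. Every point $y'$ from $z$ onwards is a multiple of $z$ plus vectors orthogonal to both $y$ and $z$. Hence $y^Ty'=(y^Tz)(z^Ty')$, which lies in $[0,\cos0.3]$ by induction. Points of different copies are thus separated by an absolute constant. The whole run is $O(A+1)$-regular, and Lemma 3 applies. □

**Theorem 3** *There are constants $L_0,c_1>0$, depending only on $b,\eta,\sigma$, such that for every sufficiently small $\epsilon$ and each case below, some $f\in\mathcal F_{L_0}$ admits a run with the stated number of strong Wolfe steps before it stops.*

1. *MFR, MCD or MDY, with or without the angle test: at least $c_1\epsilon^{-4}$ steps, all with $s_c=O(\epsilon)$.*
2. *FR or DY without the test: at least $c_1\epsilon^{-2}$ stationary steps.*
3. *FR or DY with the test: at least $c_1\epsilon^{-4}/\log(1/\epsilon)$ stationary steps.*
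4. *MPRP, MLS, HZ or MDYHS with the test: at least $c_1\epsilon^{-3}$ steps, which are stationary for the first three directions.*

*In particular, the orders in Theorems 1 and 2 are sharp for every $L\ge L_0$.*

*Proof* *Cases 1 and 2.* Apply Lemma 4 with $p_{m_0}=-g_{m_0}$, and then Lemma 3. This proves case 1. The first $m_1-m_0$ steps are stationary, so they also form a run of FR and DY. This proves case 2.

*Case 3.* Let $\gamma_1=K'\epsilon$, where $K'\ge1$ is a constant. Take a step of length $\epsilon$, and choose $g_2$ fresh and of norm $\epsilon$. Then
$$P_2=\frac{\epsilon\cos\epsilon}{K'}u_2-g_2,\qquad \delta_2=\epsilon^2,\qquad \psi_2\ge\frac\pi2-\epsilon .$$
Continue from $y_2$ with the stationary part of Lemma 4, up to its point $m_1$.

The angle between $u_2$ and $d_2$ lies in $[\pi/4,\pi/2]$. Thus $y_1$ is at distance at least $\sin\epsilon/\sqrt2$ from the subspace containing the continuation. All gradients are $O(\epsilon)$, and $f_1-f_2=O(\epsilon^2)$. With assertion 4 of Lemma 4, this proves (15) for pairs involving $y_1$.

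By assertion 3 of that lemma, the last inequality required in Lemma 5 holds when $K'$ is large. The condition on $\psi_m$ follows from Lemma 2. The added step has slope $O(\epsilon^2)$, so $E=O(\epsilon^2\log(1/\epsilon))$. Since $m\asymp\epsilon^{-2}$, Lemma 5 proves case 3.

*Case 4.* Let $\gamma_1=200\epsilon$, and give all later gradients norm $\epsilon$. We build the run for Lemma 5 in three stages. Its total length, including the added step, will be below $0.7$, and we will have $\beta_c>0$ and $\delta_c\ge\gamma_c^2$. By Lemma 2, all angles $\psi_c-\varphi_c$ then exceed $\pi/4$.

In the first two stages, choose $\varphi_c\in[\epsilon,5c\epsilon]$ so that $y_{c+1}$ is at angular distance at least $\epsilon$ from all earlier points. This is possible because each earlier point excludes an arc of length at most $2\epsilon$.

In the first stage, choose $g_2,\dots,g_{101}$ fresh. Then $\beta_1=200^{-2}$ and the following parameters equal $1$. By (7), $10\epsilon\le\|p_{101}\|\le11\epsilon$.

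The second stage consists of pairs of steps with ratios $s$ and $0$. We take $s=0$ for MPRP, MLS and HZ, and a small fixed $s\in(0,\sigma]$ for MDYHS. Write $g_c=-\varsigma_cd_c+w_c$ with $w_c\perp y_c,d_c$, and set
$$g_{c+1}=-\varsigma'u_{c+1}-\sqrt{\epsilon^2-\varsigma'^2}\,\frac{w_c}{\|w_c\|},\qquad \varsigma'=\frac{s_c\delta_c}{a_c\|P_c\|}.$$
As long as $\|p_c\|\ge10\epsilon$ and $\delta_c\le5\epsilon^2/4$, both $\varsigma_c$ and $\varsigma'$ are at most $\epsilon/5$. Consequently
$$\tfrac32\epsilon^2\le g_{c+1}^T(g_{c+1}-g_c)\le2\epsilon^2 .$$
For the first three directions, this gives $\beta_c\in[3/2,2]$. For MDYHS with small $s$, the HZ value exceeds the MDY value. The first parameter of a pair is then at least $1$, and the product of the two is $\chi^{MDY}(s)>1$.

By (7), the assumed bounds persist and $\|p_c\|$ grows geometrically from pair to pair. It grows by a factor of at most $3$ per step. We end this stage after the first pair with $\|p_c\|\ge U\epsilon/100$. So far there have been $O(\log(1/\epsilon))$ steps, of total length $o(1)$. The slopes satisfy $\varsigma_c=O(\epsilon\zeta^c)$ for a fixed $\zeta<1$. By (14), the decrease is $O(\epsilon^2\sum c\zeta^c)=O(\epsilon^2)$.

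In the third stage, take one step of length $1/10$ and then $\lfloor\kappa'/\epsilon\rfloor$ steps of length $\epsilon$, always with fresh gradients. Now $\beta_c=1$, and $\|p_c\|^2$ increases by $\epsilon^2$ per step. Since $U\epsilon\to\eta$, we have
$$U\epsilon/100\le\|p_c\|\le U\epsilon/10 .$$
The slopes are therefore $O(\epsilon^2)$, and the unit tangent turns by $O(\epsilon)$ per short step. Choose the constant $\kappa'\le1/100$ so that it turns by at most $1/2$ over all the short steps. The points of this stage are then at least $\epsilon/2$ apart, and at least $1/20$ away from the earlier points.

Inequality (6) holds in all three stages. All distances are at least $\epsilon/2$, all gradients are $O(\epsilon)$, and the decrease including the added step is $E=O(\epsilon^2)$. Hence the run is $O(1)$-regular. At its end, $\gamma_1\|p_m\|\ge2U\epsilon^2$. Lemma 5 applies with $m\asymp\epsilon^{-1}$ and proves case 4. □

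**Remark 1** With stationary steps and no test, MFR, MCD and MDY coincide with DY and obey Theorem 2. Case 1 shows that line search errors of relative size $O(\epsilon)$ already raise their worst case from order $\epsilon^{-2}$ to at least $\epsilon^{-4}$.

**Remark 2** The exponents in Theorem 1 reflect the choice $U\asymp1/\epsilon$ made in [20]. For a threshold independent of $\epsilon$, the same proof gives $O(U^2\epsilon^{-2})$ and $O(U\epsilon^{-2})$, respectively.

## 5 An example from hypergraph partitioning

Slow runs also occur for a Laplacian tensor, next to a nondegenerate Fiedler vector.

**Example 1** Let $G$ have four vertices and one edge of weight $1$ containing all of them. Its Laplacian form [7] is $\tau\sum_i(x_i-\bar x)^4$, where $\tau=64/21$ and $\bar x$ is the mean of the $x_i$. Use the orthonormal basis
$$\tfrac12(1,1,-1,-1),\qquad\tfrac12(1,-1,1,-1),\qquad\tfrac12(1,-1,-1,1)$$
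of the subspace $\bar x=0$. At a unit vector $y=(z_1,z_2,z_3)$, the objective of [20] becomes
$$f(y)=\tau\big(\tfrac14+z_1^2z_2^2+z_2^2z_3^2+z_3^2z_1^2\big).$$
Its minimum $f^*=\tau/4$ is attained at $e=(0,0,1)$ and at five symmetric points.

The first part of the next theorem rests on geometric growth of the direction, the mechanism that Dai and Yuan [8] found for the conjugate descent method.

**Theorem 4** *Let $\rho<1$. Use MFR or MDY, or MCD with $b\ne1$. For Example 1, there is a starting point with the following properties.*

1. *Without the angle test, there is an infinite run of strong Wolfe steps that converges to a point with nonzero gradient.*
2. *With the test, for every sufficiently small $\epsilon$ there is a run with $\Omega(\epsilon^{-2})$ strong Wolfe steps before it stops.*

*Proof* By (11), we can fix $s$ with $\chi(s)>1$ and $|s|<\min\{\sigma,1-\rho,1/2\}$. Take it so small that $\chi(s)$, $\mu_c$ and $\delta_c/\gamma_c^2$ lie in $[1/2,2]$. We use only stationary steps and $s$-pairs. Below, $o(1)$ refers to the starting point tending to $e$.

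In the coordinates $y=(\sin t\cos\vartheta,\sin t\sin\vartheta,\cos t)$,
$$f-f^*=\tau\big(\sin^2t\cos^2t+\tfrac14\sin^4t\sin^22\vartheta\big),\qquad \det(e,y,g)=\partial_\vartheta f=\tfrac\tau2\sin^4t\sin4\vartheta .$$
Near $e$, we therefore have $\|g\|=(2\tau+o(1))t$ and $\|g\|^2=(4\tau+o(1))(f-f^*)$. The second derivative of $f$ along any unit-speed great circle is $2\tau+o(1)$.

We argue inductively, keeping the total length below $\pi/4$. Lemma 2 then gives $\psi_c\ge\pi/4$ and $a_c=1-O(\varphi_c)$. By the intermediate value theorem, the prescribed ratio $s_c\in\{0,s\}$ is attained at a length
$$\varphi_c=(1-s_c+o(1))\frac{\varsigma_c}{2\tau}.$$
By (10), the decrease is $(1+s_c+o(1))\alpha_c\delta_c$. Thus the step is a strong Wolfe step, and the iterates remain near $e$.

Put $J_c=\det(e,y_c,p_c)/\gamma_c^2$. From (2),
$$J_{c+1}=\mu_ca_cJ_c+O(\gamma_{c+1}^2). \tag{21}$$
If $J_c>0$, then $\det(e,y_{c+1},p_c)\ne0$, so $y_{c+1}\ne e$ and $\gamma_{c+1}>0$.

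The unit vectors along $-g_c$ and $e\times y_c$ are nearly orthogonal. Their inner products with $P_c$ are $\delta_c/\gamma_c$ and $J_c\gamma_c^2/\sin t$. Hence
$$\frac{\|p_c\|}{\gamma_c}\asymp1+J_c,\qquad \varphi_c\asymp\frac{\gamma_c}{1+J_c},\qquad \frac{f_c-f_{c+1}}{f_c-f^*}\asymp\frac1{(1+J_c)^2}. \tag{22}$$

Start close to $e$ with $\vartheta=-\pi/8$, so that $J_1\asymp\gamma_1^2$ is positive. Take a stationary step. Its great circle passes within $O(\gamma_1^3)$ of $e$, and $f$ is strictly convex on the nearby arc. Therefore $f_2-f^*=O(\gamma_1^6)$, and $\gamma_c=O(\gamma_1^3)$ for all $c\ge2$. The error in (21) is thus $o(J_1)$, and every subsequent $s$-pair multiplies $J_c$ by $\chi(s)+o(1)$.

For assertion 1, use $s$-pairs forever. Then $J_c$ grows geometrically, and (22) gives $\sum\varphi_c=O(\gamma_1)$. This closes the induction and shows that the iterates converge. The ratios $(f_{c+1}-f^*)/(f_c-f^*)$ are positive and equal to $1-O(J_c^{-2})$, so their product is positive. The limit is near $e$ but different from it, and its gradient is nonzero.

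For assertion 2, fix a large constant $J_*$, then a starting point sufficiently close to $e$, and then a small constant $\kappa>0$. After the first step, proceed in four stages.

(a) Use $s$-pairs until $J_c\ge J_*$. Then $J_c\le4J_*$. This stage does not depend on $\epsilon$.

(b) Use stationary steps until $\gamma_c\le8\epsilon$. While $J_c\in[J_*/2,5J_*]$, (22) shows that $f_c-f^*$ decreases geometrically, and by a factor of at most $2$ per step. The sums of $\varphi_c$ and $\gamma_c^2$ over this stage are therefore $o(1)$. By (21), $J_c$ stays in that interval. At the end, $\gamma_c\ge4\epsilon$.

(c) Use $s$-pairs until $J_c\ge\kappa/\epsilon$. Over this stage, $\sum\varphi_c=O(\epsilon)$ and $\sum J_c^{-2}=O(J_*^{-2})$. As $J_*$ is large, $f_c-f^*$ falls by a factor of at most $2$.

(d) Take $\lfloor\kappa^3\epsilon^{-2}\rfloor$ stationary steps. While $\epsilon J_c\in[\kappa/2,5\kappa]$, we have
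$$\sum\varphi_c=O(\kappa^2),\qquad \sum\gamma_c^2=O(\kappa^3),\qquad \sum J_c^{-2}=O(\kappa).$$
For small $\kappa$, (21) keeps $\epsilon J_c$ in that interval, and $f_c-f^*$ again falls by a factor of at most $2$.

The total length is below $\pi/4$, and $\gamma_c\ge\epsilon$ throughout. By (22), $\|p_c\|/\gamma_c=O(\kappa/\epsilon)$, which is at most $U$ for small $\kappa$. Thus no restart occurs. □

**Remark 3** From the same starting point, steepest descent with any Wolfe steps stops after $O(\log(1/\epsilon))$ iterations. This follows from (9), because $\|g\|^2\asymp f-f^*$ on the initial sublevel set. The same argument gives $O(\epsilon^{-2}\log(1/\epsilon))$ for the modified directions with the test, so assertion 2 is sharp up to a logarithm.

## 6 Conclusion

Over symmetric tensors of arbitrary even order and dimension with a fixed, sufficiently large Lipschitz constant, and over all Wolfe steps, the convergence theorem of [20] can be strengthened to a rate of exactly $\epsilon^{-4}$ for three of its modified directions and exactly $\epsilon^{-3}$ for the other four. The Householder update gives the unmodified Dai–Yuan direction the order $\epsilon^{-2}$ without any restart, and the angle test destroys this guarantee. Whether hypergraph Laplacian tensors of a fixed order attain the exponents $3$ and $4$ remains open.

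## References

1. Al-Baali, M.: Descent property and global convergence of the Fletcher–Reeves method with inexact line search. IMA J. Numer. Anal. **5**, 121–124 (1985)
2. Arora, S., Li, Z., Lyu, K.: Theoretical analysis of auto rate-tuning by batch normalization. In: International Conference on Learning Representations (2019)
3. Boumal, N., Absil, P.-A., Cartis, C.: Global rates of convergence for nonconvex optimization on manifolds. IMA J. Numer. Anal. **39**, 1–33 (2019)
4. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
5. Cartis, C., Gould, N.I.M., Toint, Ph.L.: On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM J. Optim. **20**, 2833–2852 (2010)
6. Chan-Renous-Legoubin, R., Royer, C.W.: A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. EURO J. Comput. Optim. **10**, 100044 (2022)
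7. Chen, Y., Qi, L., Zhang, X.: The Fiedler vector of a Laplacian tensor for hypergraph partitioning. SIAM J. Sci. Comput. **39**, A2508–A2537 (2017)
8. Dai, Y., Yuan, Y.: Convergence properties of the conjugate descent method. Adv. Math. (China) **25**, 552–562 (1996)
9. Dai, Y., Yuan, Y.: A nonlinear conjugate gradient method with a strong global convergence property. SIAM J. Optim. **10**, 177–182 (1999)
10. Das Gupta, S., Freund, R.M., Sun, X.A., Taylor, A.: Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530 (2023)
11. Gilbert, J.C., Nocedal, J.: Global convergence properties of conjugate gradient methods for optimization. SIAM J. Optim. **2**, 21–42 (1992)
12. Hager, W.W., Zhang, H.: A survey of nonlinear conjugate gradient methods. Pac. J. Optim. **2**, 35–58 (2006)
13. Le Gruyer, E.: Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. Geom. Funct. Anal. **19**, 1101–1118 (2009)
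14. Powell, M.J.D.: Restart procedures for the conjugate gradient method. Math. Program. **12**, 241–254 (1977)
15. Powell, M.J.D.: Nonconvex minimization calculations and the conjugate gradient method. In: Lecture Notes in Mathematics, vol. 1066, pp. 122–141. Springer, Berlin (1984)
16. Sato, H.: A Dai–Yuan-type Riemannian conjugate gradient method with the weak Wolfe conditions. Comput. Optim. Appl. **64**, 101–118 (2016)
17. Sato, H.: Riemannian conjugate gradient methods: general framework and specific algorithms with convergence analyses. SIAM J. Optim. **32**, 2690–2717 (2022)
18. Wells, J.C.: Differentiable functions on Banach spaces with Lipschitz derivatives. J. Differential Geom. **8**, 135–152 (1973)
19. Yu, G., Guan, L., Chen, W.: Spectral conjugate gradient methods with sufficient descent property for large-scale unconstrained optimization. Optim. Methods Softw. **23**, 275–293 (2008)
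20. Zhang, X., Chang, J., Ge, Z., Sheng, Z.: A family of gradient methods using Householder transformation with application to hypergraph partitioning. Numer. Algorithms (2023). https://doi.org/10.1007/s11075-023-01593-y
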